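# Exact Signal Thresholds for the Oracle Property of the Group MCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global minimizer of the 2-norm group MCP criterion is known to equal the oracle least squares estimator when the design satisfies the sparse Riesz condition and the nonzero groups are large. We determine how large they must be, including the leading constant, over all fixed designs with a given lower sparse eigenvalue. For a fixed concavity parameter we give an explicit threshold, which is exact except in one boundary regime. When the concavity parameter tends to one at a suitable rate, we obtain the exact threshold for every group size and show that no selection method can improve on it. No upper eigenvalue or incoherence condition is used. A finite-sample bound covers groups of unequal sizes.

## 1. Introduction

We study a linear model whose predictors form $J$ disjoint groups,
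$$y=\sum_{j=1}^JX_j\beta_j^o+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$
where $X_j$ is a deterministic $n\times d_j$ matrix with $X_j'X_j/n=I_{d_j}$. Let $S=\{j:\beta_j^o\ne0\}$ and $s=|S|\ge1$. A penalized estimator has the oracle property if, with probability tending to one, it equals the least squares estimator $\hat\beta^o$ based on the groups in $S$.

Huang, Breheny and Ma (2012, Theorem 4.2 and Corollary 4.2) proved this property for the global 2-norm group MCP estimator when the sparse eigenvalues lie in $[c_*,c^*]$. For groups of common size $d$, their corollary requires
$$\nu_*:=\frac{c_*n}{\sigma^2}\min_{j\in S}\|\beta_j^o\|^2\ \gg\ \frac{c^*}{c_*}\,d^2\log(J-s).\tag{1.2}$$

Much is known about the order of the signal needed when $d=1$. Zhang (2010) and Zhang and Zhang (2012) treated concave penalties under sparse eigenvalue conditions. Fan, Xue and Zou (2014) and Loh and Wainwright (2017) studied local solutions, and Feng and Zhang (2019) removed the upper eigenvalue condition. Guo, Zhu and Fan (2020) and Gao and Aragam (2025) obtained conditions of optimal order for best subset selection. Rognon-Vael, Rossell and Zwiernik (2025) showed that a sufficiently large multiple of $\sqrt{\log J}+\sqrt{\log s}$ suffices for $\ell_0$ penalties with a fixed design. For groups, the conditions of Lounici et al. (2011) and Liu et al. (2025) grow at least linearly with the number of active variables in a group.

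Sharper results are available for special designs. Butucea et al. (2018) found the exact threshold in the Gaussian sequence model, and Ingster and Stepanova (2012) did so for additive models in white noise. Roy, Tewari and Zhu (2022) found the constant for best subset selection with a Gaussian design and $s=O(\log J)$. For orthogonal groups, Butucea et al. (2023) identified the order $\sqrt{d\log J}+\log J$.

In this article, we replace (1.2) by exact thresholds that hold for arbitrary correlated fixed designs. Theorem 3.1 gives the threshold of the group MCP as a function of its two tuning parameters. Theorems 3.2 and 3.3 show that a suitably tuned group MCP attains the minimax threshold, constant included, for every group size. For large groups this threshold is $\nu_*\sim2\sqrt d(\sqrt{\log J}+\sqrt{\log s})$.

## 2. Group Selection with the MCP

### 2.1 The Criterion

For $\gamma>1$, the MCP is $\rho(t;\lambda,\gamma)=\int_0^t(\lambda-x/\gamma)_+\,dx$ (Zhang, 2010). The 2-norm group MCP minimizes
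$$\frac1{2n}\|y-X\beta\|^2+\sum_{j=1}^J\rho(\|\beta_j\|;\lambda_j,\gamma).\tag{2.1}$$
The usual choice is $\lambda_j=\sqrt{d_j}\lambda$. We write $\Lambda_j=n\lambda_j^2/\sigma^2$, and denote by $\mathcal O$ the event that $\hat\beta^o$ is the unique global minimizer of (2.1).

### 2.2 Orthogonal Groups

Mutually orthogonal groups with $d_j=d$ and $\Lambda_j=\Lambda$ provide a benchmark. Here $\mathcal O$ requires $J-s$ central $\chi_d^2$ variables to stay below $\Lambda$, and $s$ noncentral ones to exceed $\gamma^2\Lambda$. Define $q>d$ and $z\ge0$ by
$$q-d-d\log(q/d)=2\log J,\qquad qz^2-d\{z-\log(1+z)\}=2\log s,\tag{2.2}$$
and put
$$\omega=q-d,\qquad \Delta=(1+z)\{(1+z)q-d\}.\tag{2.3}$$
The Chernoff bound for $\mathrm P(\chi^2_d\ge q)$ equals $1/J$. At noncentrality $\Delta$, the Chernoff bound for $\mathrm P(\chi_d^2(\Delta)\le q)$ equals $1/s$. Both $\omega$ and $\Delta$ have order $\sqrt{d\log J}+\log J$, and expanding (2.2) gives
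$$\Delta\sim\begin{cases}2(\sqrt{\log J}+\sqrt{\log s})^2,&d/\log J\to0,\\[2pt] 2\sqrt d\,(\sqrt{\log J}+\sqrt{\log s}),&d/\log J\to\infty.\end{cases}\tag{2.4}$$

## 3. Oracle Property under Correlated Designs

For $A\subseteq\{1,\dots,J\}$, let $X_A=(X_j,j\in A)$ and $\Sigma_A=X_A'X_A/n$. We say that $X$ satisfies $\mathrm{SE}(d^*,c_*)$ if
$$\Sigma_A\succeq c_*I\quad\text{whenever }|A|\le d^*.$$
This is the lower half of the sparse Riesz condition. In Theorems 3.1–3.3, $d_j=d$, $\Lambda_j=\Lambda$ and $J\to\infty$. The constants $c_*\in(0,1]$ and $\delta\in(0,1)$ are fixed, and other quantities may depend on $J$ unless stated otherwise. All proofs are in the Appendix.

We begin with a fixed $\gamma$. Define
$$H(e)=\max_{0\le\theta\le1}\{c_*+(1-c_*)\theta\}\Big\{\frac{\gamma^2\Lambda}{1+(\gamma-1)\theta}-e\Big\}.\tag{3.1}$$
In particular, $H(0)=\max(\gamma,c_*\gamma^2)\Lambda$.

**Theorem 3.1.** *Fix $\gamma>1$ and let $\Lambda\ge(1+\delta)q$. In (a) and (b), suppose that $X$ satisfies $\mathrm{SE}(d^*,c_*)$ with $d^*/s\to\infty$.*

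*(a) If $\sqrt{\nu_*}\ge(1+\delta)\{\sqrt{2\log s}+\sqrt{H(0)}\}$, then $\mathrm P(\mathcal O)\to1$.*

*(b) If $\min(d,\log s)=o(\Lambda)$, then (a) holds with $H(d)$ in place of $H(0)$.*

*(c) If $s\to\infty$ and $n\ge sd$, there exist $X_S$ with $\Sigma_S\succeq c_*I$ and $\beta^o$ with*
$$\sqrt{\nu_*}=(1-\delta)\{\sqrt{2\log s}+\sqrt{H(d)}\}$$
*such that $\mathrm P(\mathcal O)\to0$, whatever the other groups are.*

Thus $\sqrt{2\log s}+\sqrt{H(d)}$ is the exact threshold unless $d$, $\log s$, $\log J$ and $\Lambda$ all have the same order. The condition on $\Lambda$ is also sharp. By Lemma A.5, $\mathrm P(\mathcal O)\to0$ for orthogonal groups if $\Lambda\le(1-\delta)q$ and $s\le J/2$.

For $\gamma\ge1/c_*$, the condition in (a) reads
$$\min_{j\in S}\|\beta_j^o\|\ge(1+\delta)\Big\{\gamma\sqrt d\,\lambda+\sigma\sqrt{2\log s/(nc_*)}\Big\}.$$
It has the form used by Huang, Breheny and Ma (2012), but $\Lambda$ can now have order $d+\log J$, where they need $\Lambda\gg d^2\log(J-s)$. Their restriction $\gamma\ge c_*^{-1}\sqrt{4+c_*/c^*}$ is not needed.

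Since $H(d)\ge(\gamma-1)\Lambda$, a fixed $\gamma$ forces $\nu_*$ to have order at least $d$. The next theorem removes this cost by taking $\gamma$ close to one.

**Theorem 3.2.** *Suppose that $X$ satisfies $\mathrm{SE}(d^*,c_*)$ with $d^*/s\to\infty$, and that*
$$q+\delta\omega/10\le\Lambda<\gamma^2\Lambda\le q+\delta\omega/5.\tag{3.2}$$
*If $\nu_*\ge(1+\delta)\Delta$, then $\mathrm P(\mathcal O)\to1$.*

There is no restriction on $d$, and the tuning (3.2) does not involve $s$, $c_*$ or $X$. Correlation between groups therefore costs no more than replacing $\sigma^2$ by $\sigma^2/c_*$ in the orthogonal problem. No method can do better.

**Theorem 3.3.** *Suppose that $c_*<1$, $s\to\infty$, $s\le\min(d^*,J/2)$ and $n/\{d^*(d+\log J)\}^2\to\infty$. There exist designs satisfying $\mathrm{SE}(d^*,c_*)$ for which*
$$\inf_{\hat S}\ \sup_{\beta^o:\ |S|=s,\ \nu_*\ge(1-\delta)\Delta}\mathrm P(\hat S\ne S)\to1,$$
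*where the infimum is over all selectors.*

The assumption on $n$ allows $J\gg n$. The rank required by Huang, Breheny and Ma (2012) is at least $1.5sd$, so it implies $d^*/s\to\infty$ when $d\to\infty$. For bounded $d$, our rank condition is the stronger one. If the constant is not important, rank $3s$ is enough and the group sizes may differ.

**Theorem 3.4.** *Let $0<\alpha<1$, $x=\log(6J/\alpha)$ and $\kappa=3\sqrt{x\max_jd_j}+6x$. Suppose that $X$ satisfies $\mathrm{SE}(3s,c_*)$ and that $d_j+4\kappa\le\Lambda_j<\gamma^2\Lambda_j\le d_j+5\kappa$ for all $j$. If $\nu_*>12\kappa$, then $\mathrm P(\mathcal O)\ge1-\alpha$.*

## 4. Discussion

### 4.1 The Concavity Parameter

The results give the statistical price of $\gamma$. When $d=o(\log J)$ and $\Lambda$ is close to $q$, a fixed $\gamma$ multiplies $\log J$ in (2.4) by $\max(\gamma,c_*\gamma^2)$. When $d\gg\log J$, it raises the order of the threshold from $\sqrt{d\log J}$ to $d$. Values of $\gamma$ recommended for individual variables can thus be far from optimal for large groups.

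### 4.2 Remaining Questions

For fixed $\gamma$ and $d\asymp\log s\asymp\log J\asymp\Lambda$, Theorem 3.1 determines the threshold only up to a constant. All our results concern the global minimizer, and the tuning uses $\sigma$. We have not shown that an efficient algorithm, or a data-driven choice of $\lambda$, attains the same constants.

## Appendix

We replace $X$, $y$ and $\beta$ by $X/\sqrt n$, $y/\sigma$ and $\sqrt n\beta/\sigma$, so that $X_j'X_j=I$ and $\varepsilon\sim N(0,I)$. Write $c=c_*$, $L=\log J$, $\ell=\log s$ and $\mu=X\beta^o$. Let $P_T$ be the projection onto the span of $X_T$. A competing model adds a set $A\subseteq S^c$ and shrinks or removes a set $B\subseteq S$. Throughout, $k=|A|$, $h=|B|$ and $T=(S\setminus B)\cup A$.

We use the following inequalities of Laurent and Massart (2000). For $0\preceq D\preceq I$ of rank at most $m$, each of
$$\varepsilon'D\varepsilon\le \operatorname{tr}D+2\sqrt{mx}+2x,\qquad \varepsilon'D\varepsilon\ge\operatorname{tr}D-2\sqrt{mx}\tag{A.1}$$
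holds with probability at least $1-e^{-x}$.

We first write the MCP as a minimum of ridge penalties, as in half-quadratic regularization (Geman and Reynolds, 1992). Let
$$g_j(\theta)=\frac{\gamma^2\Lambda_j\theta}{1+(\gamma-1)\theta},\qquad 0\le\theta\le1.$$
Differentiation shows that
$$2\rho(t;\sqrt{\Lambda_j},\gamma)=\gamma\Lambda_j+\min_{0\le\theta\le1}\Big\{\frac{\theta t^2}{1-\theta}-g_j(\theta)\Big\},$$
where $\theta=1$ imposes $t=0$. For $\theta\in[0,1]^J$, put $\tau_j=(1-\theta_j)/\theta_j$ and
$$\mathrm{RSS}(\theta)=\min_\beta\Big\{\|y-X\beta\|^2+\sum_j\|\beta_j\|^2/\tau_j\Big\},\qquad \Phi(\theta)=\mathrm{RSS}(\theta)-\sum_jg_j(\theta_j).$$
Minimizing (2.1) is equivalent to minimizing $\Phi$. Let $\theta^o$ equal $0$ on $S$ and $1$ elsewhere. For $\theta\in[0,1]^S$, extend $\theta$ by $0$ on $A$ and by $1$ on $S^c\setminus A$, and define
$$G(A,\theta)=\mathrm{RSS}(\theta^o)-\mathrm{RSS}(\theta).$$
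When $\theta$ is the indicator of $B$, we write $G(A,B)$.

**Lemma A.1.** *Let $X_S$ have full column rank. For $j\in S$, let $\bar g_j\ge g_j$ vanish at $0$ and be affine between consecutive points of $\Theta=\{0,1/M,\dots,1\}$. Then $\mathcal O$ occurs if*
$$G(A,\theta)<\sum_{j\in A}\Lambda_j-\sum_{j\in S}\bar g_j(\theta_j)\tag{A.2}$$
*for all $A\subseteq S^c$ and $\theta\in\Theta^S$ with $(A,\theta)\ne(\emptyset,0)$.*

*Proof.* It suffices to show that $\theta^o$ is the unique minimizer of $\Phi$. In the definition of RSS, minimizing over all groups but the $j$th leaves $(y-X_j\beta_j)'W(y-X_j\beta_j)+\|\beta_j\|^2/\tau_j$, with $0\preceq W\preceq I$. Let $e_i\in(0,1]$ be the nonzero eigenvalues of $X_j'WX_j$. As a function of $\theta_j$, RSS is a constant plus a nonnegative combination of the functions $e_i\theta_j/\{e_i+(1-e_i)\theta_j\}$. Hence it is concave in each coordinate.

In $\Phi$, replace $g_j$ by $\bar g_j$ for $j\in S$, and by its tangent $g_j(1)-\Lambda_j(1-\theta_j)$ for $j\notin S$. The result $\bar\Phi$ satisfies $\bar\Phi\le\Phi$, with equality at $\theta^o$. It is concave in each coordinate on every cell of the grid $\Theta^S\times\{0,1\}^{S^c}$, so it dominates the multilinear interpolant of its vertex values. By (A.2), every vertex other than $\theta^o$ has a value greater than $\bar\Phi(\theta^o)$. So does every $\theta\ne\theta^o$. ∎

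The lemma extends the equivalence between the MCP with $\gamma=1$ and the $\ell_0$ penalty (Soubies, Blanc-Féraud and Aubert, 2015). With $M=1$ and $\bar g_j(\theta)=\gamma^2\Lambda_j\theta$, its condition is
$$G(A,B)<\sum_{j\in A}\Lambda_j-\gamma^2\sum_{j\in B}\Lambda_j.\tag{A.3}$$
With $v=(I-P_T)\mu$, we also have the identity
$$G(A,B)=\|(P_T-P_{S\setminus B})\varepsilon\|^2-\|(P_S-P_{S\setminus B})\varepsilon\|^2-2v'\varepsilon-\|v\|^2.\tag{A.4}$$

**Lemma A.2.** *Let $a=\omega/(2q)$. Then*
$$\sqrt{dL}+L\le\omega\le2(\sqrt{dL}+L),\qquad a\omega\ge L,\qquad z\le2a<1,\qquad \omega\le\Delta\le4\omega.$$
*With $\nu=(1+\delta)\Delta$ and $q'=q+\delta\omega/4$, there is $b\in[\delta a/6,a]$ such that*
$$\psi(b,\nu):=\frac d{2b}\log(1+2b)+\frac\nu{1+2b}-\frac\ell b\ge q'.\tag{A.5}$$

*Proof.* We have $2L=\omega-d\log(1+\omega/d)\le\min\{\omega,\omega^2/(2d),\omega^2/q\}$. This gives the lower bounds on $\omega$ and $a\omega$. The upper bound on $\omega$ follows from $1+2u+2u^2\le e^{2u}$ with $u=\sqrt{L/d}$.

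The left side of the second equation in (2.2) increases in $z$. At $z=2a$ it equals
$$2L+d\Big\{\log\frac{1+2a}{1-2a}-4a\Big\}\ge2\ell.$$
Thus $z\le2a$, and $\Delta=(1+z)(\omega+zq)\in[\omega,4\omega]$.

By (2.2), $\psi(z/2,\Delta)=q$, as a limit if $s=1$. Also $\partial\psi(b,\Delta)/\partial b\ge-d-2\Delta$ and $a(d+2\Delta)\le3\Delta/2$. For $b=\max(z/2,\delta a/6)$ we therefore get $\psi(b,\Delta)\ge q-\delta\Delta/4$. Replacing $\Delta$ by $\nu$ adds at least $\delta\Delta/2$. ∎

Our uniform bounds are obtained as follows. If $\mathcal N$ variables satisfy $\log \mathrm Ee^{W_i}\le m$, then $\max_i W_i\le m+\log\mathcal N+x$ with probability at least $1-e^{-x}$. We take $x=(k+h)\sqrt L$ for a family attached to sizes $(k,h)$, and $x=f\sqrt L$ for a family attached to one size $f\ge1$. The failure probabilities sum to $o(1)$. **The stochastic bounds in the proofs of Theorems 3.1(a), (b) and 3.2 thus hold simultaneously over all sets, with probability tending to one and with uniform $o(\cdot)$ terms.**

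Since $\log\mathrm E\exp(a\chi_d^2)=aq-L$, $1/a\le\omega/L$ and $\log(q/d)=o(L)$, we obtain the following special case. If each of $\mathcal N$ variables is stochastically at most $\chi^2_{kd+O(1)}$, their maximum is at most
$$kq+a^{-1}(\log\mathcal N-kL)+o((k+h)\omega).\tag{A.6}$$

The next lemma finds directions that detect a set of true groups and hardly depend on which false groups are added. They resemble the score vectors of Zhang and Zhang (2014). The proof is an energy increment argument, as in regularity lemmas (Frieze and Kannan, 1999).

**Lemma A.3.** *Assume $\mathrm{SE}(d^*,c)$ with $d^*/s\to\infty$, and fix integers $K,M\ge1$. There exist $R\to\infty$ with $R\le L$, and deterministic vectors $w_{F,r}$ of norm at most one, indexed by $F\subseteq S$ and $0\le r<R$, with the following property. For every $A$ with $k\le Ks$ and all disjoint $F_1,\dots,F_M\subseteq S$, there are $r$ and deterministic $\tilde w_1,\dots,\tilde w_M$ such that:*

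*(i) $X_j'\tilde w_t=\sqrt{c/|F_t|}\,\beta_j^o/\|\beta_j^o\|$ for $j\in F_t$, and $X_j'\tilde w_t=0$ for $j\in(S\cup A)\setminus F_t$;*

*(ii) $\|\sum_tx_t\tilde w_t\|^2\le\sum_tx_t^2$ for all real $x_t$;*

*(iii) $\|\tilde w_t-w_{F_t,r}\|^2\le M/R$.*

*Proof.* Put $m_r=(M+1)^rKs$, and let $R\to\infty$ so slowly that $R\le L$ and $s+m_R\le d^*$. For $C\subseteq S^c$ with $|C|\le m_R$, let $w(F,C)$ be the unique vector in the span of $X_{S\cup C}$ satisfying (i) with $(F,C)$ in place of $(F_t,A)$. Since $\Sigma_{S\cup C}^{-1}\preceq I/c$, the vectors $w(F_t,C)$ satisfy (ii). Moreover, $w(F,C_1)=P_{S\cup C_1}w(F,C)$ when $C_1\subseteq C$.

Let $p_F(r)\in[0,1]$ be the maximum of $\|w(F,C)\|^2$ over $|C|\le m_r$, attained at $C_{F,r}$. Set $w_{F,r}=w(F,C_{F,r})$. Each $p_F$ is nondecreasing, so some $r<R$ satisfies $\sum_t\{p_{F_t}(r+1)-p_{F_t}(r)\}\le M/R$. The set $C=A\cup\bigcup_tC_{F_t,r}$ has at most $m_{r+1}$ elements. Take $\tilde w_t=w(F_t,C)$. Then (iii) follows from the Pythagorean theorem. ∎

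There are at most $Rs^f$ vectors $w_{F,r}$ with $|F|=f$. There are $e^{O(hL)}$ choices of $(A,F_1,\dots,F_M)$ with $k\le Kh$ and $\sum_t|F_t|\le h$. By (i), (iii) and the Gaussian tail bound,
$$\begin{gathered}\tilde w_t'\mu\ge\sqrt{|F_t|\nu_*},\qquad |w_{F,r}'\varepsilon|\le\sqrt{2f\ell}+o(\sqrt{fL}),\\ |(\tilde w_t-w_{F_t,r})'\varepsilon|=o(\sqrt{hL}).\end{gathered}\tag{A.7}$$

**Proof of Theorem 3.1(a) and (b).** For $e\in\{0,d\}$ we have $(\gamma-1)\Lambda\le H(e)\le\gamma^2\Lambda$. If $d=o(\Lambda)$, then $H(d)\sim H(0)$, and (b) follows from (a) with a smaller $\delta$. Passing to subsequences, it suffices to prove the assertion with $H=H(e)$ in two cases: $e=0$; or $e=d$ and $\ell=o(\Lambda)$.

Take $M=\lceil\gamma^3/\{\delta(\gamma-1)\}\rceil$ and $K=\lceil8\gamma^3/\delta\rceil$. Write $g=g_j$. Let $\bar g(\theta)$ be the linear interpolant of $g$ on $\Theta$ plus $\gamma^3\Lambda\theta/M$. As $|g''|\le2\gamma^3\Lambda$,
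$$g(\theta)\le\bar g(\theta)\le g(\theta)+\delta H\theta,\qquad \bar g\le2\gamma^3\Lambda.$$
We verify (A.2), with $B=\{j\in S:\theta_j>0\}$.

If $k\ge Kh$, then $G(A,\theta)\le\|(P_{S\cup A}-P_S)\varepsilon\|^2\le kq+o(k\Lambda)$ by (A.6). Since $\Lambda-q\ge\delta\Lambda/2$, (A.2) follows.

Now let $k<Kh$. Apply Lemma A.3 to $F_t=\{j\in S:\theta_j=t/M\}$, and let $\tau_{(t)}=M/t-1$. Define an inner product by
$$\langle u,u\rangle_\theta=\|u\|^2+\sum_{j\in B}\tau_j\|X_j'u\|^2.$$
For every $u$ with $X_T'u=0$, completing squares gives $\mathrm{RSS}(\theta)\ge2u'y-\langle u,u\rangle_\theta$. For a subspace $\mathcal V$, let $W_{\mathcal V}=\sum_iu_iu_i'$, where $(u_i)$ is a basis of $\mathcal V$ that is orthonormal in this inner product. Then $0\preceq W_{\mathcal V}\preceq I$ and
$$\varepsilon'W_{\mathcal V}\varepsilon=\max_{u\in\mathcal V}\{2u'\varepsilon-\langle u,u\rangle_\theta\}.$$
Let
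$$\mathcal U=\{u:X_T'u=0,\ \mu'u=0,\ \langle u,\tilde w_t\rangle_\theta=0\text{ for all }t\}.$$
By (i) and (ii), the squared $\theta$-norm of $\sum_t x_t\tilde w_t$ is at most $\sum_t x_t^2(1+c\tau_{(t)})$. Optimizing over $u=u_0+\sum_t x_t\tilde w_t$ with $u_0\in\mathcal U$ gives
$$G(A,\theta)\le\Xi-\sum_t\frac{(\tilde w_t'y)^2}{1+c\tau_{(t)}},\qquad \Xi=\varepsilon'(I-P_S-W_{\mathcal U})\varepsilon.$$
By (A.7), $(\tilde w_t'y)^2\ge(1+2\delta)|F_t|H-o(h\Lambda)$. Definition (3.1) gives $H/(1+c\tau_j)\ge g(\theta_j)-e\theta_j$. Also, $1/(1+c\tau_j)\ge\theta_j\ge1/M$ on $B$. Hence
$$G(A,\theta)\le\Xi+e\sum_{j\in B}\theta_j-\sum_{j\in B}\bar g(\theta_j)-\delta Hh/M+o(h\Lambda).\tag{A.8}$$

*The case $e=0$.* Let $P$ project onto the span of $X_{S\cup A}$ and the $\tilde w_t$. The range of $I-P$ lies in $\mathcal U$, and the two inner products agree on it. Thus $\Xi\le\|(P-P_S)\varepsilon\|^2$.

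For fixed $(A,h)$, choose the first $\theta$ with $|B|=h$, in a fixed ordering, that violates (A.2). If none does, choose the first $\theta$ with $|B|=h$. This choice depends only on $P_{S\cup A}\varepsilon$. Given that vector, $\|(P-P_{S\cup A})\varepsilon\|^2$ is chi-square with at most $M$ degrees of freedom. So $\|(P-P_S)\varepsilon\|^2$, at the chosen $\theta$, is stochastically at most $\chi^2_{kd+M}$.

Now (A.6) with $\mathcal N=J^k$ gives $\Xi\le kq+o(h\Lambda)$ at the chosen $\theta$. By (A.8), this $\theta$ satisfies (A.2). Hence no $\theta$ violates (A.2).

*The case $e=d$ and $\ell=o(\Lambda)$.* Let $\mathcal U_0=\{u:X_{S\setminus B}'u=0\}$. Then $W_{\mathcal U_0}=I-P_S+D$, where $D=W_{\mathcal V}$ and $\mathcal V$ is the range of $P_S-P_{S\setminus B}$. Therefore
$$\Xi=\varepsilon'(W_{\mathcal U_0}-W_{\mathcal U})\varepsilon-\varepsilon'D\varepsilon.$$
The first matrix lies between $0$ and $I$ and has rank at most $kd+M+1$. There are at most $J^k(Ms)^h$ pairs $(A,\theta)$, and $\ell/a\le2\ell+2\sqrt{d\ell}=o(\Lambda)$. By (A.6), the first term is at most $kq+o(h\Lambda)$.

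Let $Y$ be the $hd\times hd$ matrix with column blocks $\sqrt{\tau_j}(P_S-P_{S\setminus B})X_j$, $j\in B$, written in a Euclidean orthonormal basis of $\mathcal V$. Then
$$\operatorname{tr}D=\operatorname{tr}(I+YY')^{-1}=\operatorname{tr}(I+Y'Y)^{-1}\ge\sum_i\frac1{1+(Y'Y)_{ii}}\ge d\sum_{j\in B}\theta_j.$$
The matrix $D$ does not depend on $A$. Applying (A.1) with $x=h\log(Ms)+h\sqrt L$ gives $\varepsilon'D\varepsilon\ge d\sum_{j\in B}\theta_j-o(h\Lambda)$. Substitution in (A.8) proves (A.2). ∎

**Proof of Theorem 3.1(c).** Let the first columns of the groups in $S$ have Gram matrix $cI+(1-c)\mathbf 1\mathbf 1'$. Let the other columns of $X_S$ be orthonormal and orthogonal to these. Take $\beta_j^o=(\sqrt{\nu_*/c},0,\dots,0)'$ for $j\in S$.

The diagonal blocks of $\Omega=\Sigma_S^{-1}$ are $\operatorname{diag}(c^{-1}+o(1),1,\dots,1)$. The inverse square root of the above Gram matrix is $c^{-1/2}(I-u\mathbf 1\mathbf 1'/s)$ for some $u\in[0,1)$. Consequently,
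$$\sqrt c\,\hat\beta^o_{j1}=\sqrt{\nu_*}+\zeta_j+o_P(1)$$
uniformly in $j\in S$, with independent standard normal $\zeta_j$. Choose $i$ with $\zeta_i$ closest to $-\min(\sqrt{\nu_*},\sqrt{2\ell})$. The distance is $o_P(\sqrt\ell)$, so
$$c(\hat\beta^o_{i1})^2\le(1-\delta)^2H(d)+o_P(\Lambda).$$
The other coordinates of the groups are independent of this choice. Those of $\hat\beta_i^o$ thus have squared norm $d+o_P(\Lambda)$.

The function maximized in (3.1) is $O(\Lambda)$-Lipschitz. It is therefore at least $(1-\delta)H(d)$ at some $\theta$ bounded away from zero. Put $\tau=(1-\theta)/\theta$. Changing the $i$th coordinate of $\theta^o$ to $\theta$ changes $\Phi$ by
$$\hat\beta_i^{o\prime}(\Omega_{ii}+\tau I)^{-1}\hat\beta_i^o-g(\theta)\le-\frac{\delta(1-\delta)H(d)}{1+c\tau}+o_P(\Lambda).$$
This is negative with probability tending to one.

On the other hand, if $\hat\beta^o$ minimizes (2.1), stationarity forces $\|\hat\beta_j^o\|\ge\gamma\sqrt\Lambda$ for all $j\in S$, almost surely. Then $\theta^o$ minimizes $\Phi$. Hence $\mathrm P(\mathcal O)\to0$. ∎

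For Theorem 3.2 we need one more deterministic result. It splits $B$ into a part that is nearly determined by $A$ and a part that does not interact with $A$. With $\Omega=\Sigma_S^{-1}$ and $0<\eta<1$, define
$$V'_E=\hat\beta_E^{o\prime}(\Omega_{EE}+3\eta I)^{-1}\hat\beta_E^o\quad(E\subseteq S),\qquad V'_\emptyset=0.$$

**Lemma A.4.** *Assume $\mathrm{SE}(d^*,c)$, $s+k\le d^*$ and $h\ge1$. There is a deterministic family $\mathcal F_{A,h}$ of subsets of $S$ with*
$$|\mathcal F_{A,h}|\le(h+1)\{2(k+h)d/(c\eta^2)\}^h$$
*such that every $B\subseteq S$ of size $h$ contains an $F\in\mathcal F_{A,h}$ satisfying, for all $y$,*
$$G(A,B)\le(1-\eta)G(A,F)+2\eta G(A,\emptyset)-V'_{B\setminus F}.\tag{A.9}$$

*Proof.* Let $N=X_{S\cup A}\Sigma_{S\cup A}^{-1}$, with column blocks $N_j$. Then $NN'\preceq I/c$. Let $\Pi_F$ project onto the span of $N_{A\cup F}$, so that $\Pi_\emptyset=P_{S\cup A}-P_S$. Call $F\subseteq B$ *closed* if $\|\Pi_FN_{B\setminus F}\|_{\rm Fr}\le\eta$, where the norm is the Frobenius norm. The set $B$ itself is closed.

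*Construction of the family.* Grow a random subset of $S$ from $\emptyset$ for at most $h$ steps. From $F$, add $j\in S\setminus F$ with probability $c\|\Pi_FN_j\|_{\rm Fr}^2/\{(k+h)d\}$, and otherwise stop. These probabilities sum to at most one, since $\Pi_F$ has rank at most $(k+h)d$. Let $\pi(F)$ be the probability of visiting $F$. Then $\sum_F\pi(F)\le h+1$.

From a subset of $B$ that is not closed, the process adds an element of $B$ with probability at least $p=c\eta^2/\{(k+h)d\}$. It therefore visits a closed subset of $B$ with probability at least $p^h$. Some closed $F$ must have $\pi(F)\ge(p/2)^h$. The family $\mathcal F_{A,h}=\{F:\pi(F)\ge(p/2)^h\}$ does not depend on $B$ and has the stated size.

*The inequality for closed $F$.* The span of $N_B$ is the range of $P_{S\cup A}-P_T$. Hence
$$G(A,\emptyset)-G(A,B)=\max\{2u'y-\|u\|^2:u\in\operatorname{span}N_B\}.$$
Put $E=B\setminus F$ and take $u=u_1+u_2$, where $u_1$ is the projection of $y$ onto the span of $N_F$ and $u_2=N_Ex$. We have $\|u_1\|^2=G(A,\emptyset)-G(A,F)$ and $\|\Pi_\emptyset y\|^2=G(A,\emptyset)$. Since $P_SN_S=X_S\Omega$,
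$$u_2'y=x'\hat\beta_E^o+u_2'\Pi_\emptyset y,\qquad \|u_2\|^2=x'\Omega_{EE}x+\|\Pi_\emptyset u_2\|^2.$$
Closedness gives $\|\Pi_\emptyset u_2\|\le\eta\|x\|$ and $|u_1'u_2|\le\eta\|x\|\|u_1\|$. Thus
$$2u'y-\|u\|^2\ge(1-\eta)\|u_1\|^2-\eta G(A,\emptyset)+2x'\hat\beta_E^o-x'(\Omega_{EE}+3\eta I)x.$$
Maximizing over $x$ gives (A.9). ∎

**Proof of Theorem 3.2.** We verify (A.3). Take $a,b,\nu,q'$ from Lemma A.2 and $K=\lceil100/\delta\rceil$. For $F\subseteq S$ with $|F|=f$, let $V_F^0=\|(P_S-P_{S\setminus F})\varepsilon\|^2\sim\chi^2_{fd}$.

*Step 1: $k\ge Kh$.* In (A.4), $v$ is orthogonal to $X_T$, and $-2v'\varepsilon-\|v\|^2$ is at most the squared length of the projection of $\varepsilon$ onto $v$. So $G(A,B)+V_B^0$ is stochastically at most $\chi^2_{kd+1}$. By (A.6) with $\mathcal N=J^{k+h}$, it is at most $kq+h\omega+o(k\omega)$. By (A.1), $V_B^0\ge hd-2h\omega$. Using (3.2),
$$G(A,B)-k\Lambda+h\gamma^2\Lambda\le-\delta k\omega/10+5h\omega+o(k\omega)<0.$$

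From now on, $k<Kh$. Since $q'-\gamma^2\Lambda\ge\delta\omega/20$, it suffices to prove
$$G(A,B)\le kq-hq'+o(h\omega).\tag{A.10}$$

*Step 2: separating the signal.* For $f\le h$, apply Lemma A.3 with $M=1$ and $F_1=F$. Let $P$ project onto the span of $X_{(S\setminus F)\cup A}$, $\mu$ and $\tilde w_1$. The vector $\tilde w_1$ has norm at most one and is orthogonal to $X_{(S\setminus F)\cup A}$. Hence
$$\|(I-P_{(S\setminus F)\cup A})y\|^2\ge\|(I-P)\varepsilon\|^2+(\tilde w_1'y)^2.$$
Together with (A.7), this gives
$$G(A,F)\le U_{A,F}-V_{F,r}+o(h\omega),\tag{A.11}$$
where
$$U_{A,F}=\|(P-P_{S\setminus F})\varepsilon\|^2,\qquad V_{F,r}=V_F^0+(\sqrt{f\nu}+w_{F,r}'\varepsilon)_+^2.$$
Here $U_{A,F}$ is chi-square with at most $kd+2$ degrees of freedom. Passing to subsequences, we may assume that $d/L\to\infty$ or $d=O(L)$.

*Step 3: $d/L\to\infty$.* Now $L=o(\omega)$, so $V_{B,r}=V_B^0+h\nu+o(h\omega)$. For any two projections $P_1,P_2$ and $D=I-2aP_1$,
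$$\det(D+2bP_2)=\det D\,\det(I+2bP_2D^{-1}P_2)\ge\det D\,\det(I+2bP_2).$$
It follows that $\mathrm E\exp(aU_{A,B}-bV_B^0)\le\mathrm E\exp(aU_{A,B})\,\mathrm E\exp(-bV_B^0)$. Put $q_0=\psi(b,0)$. Union bounds over the pairs $(A,B)$, and over $B$ alone, give
$$aU_{A,B}-bV_B^0\le akq-bhq_0+o(hL),\qquad V_B^0\ge hq_0-o(h\omega).$$
Subtract $(a-b)\ge0$ times the second inequality from the first, and divide by $a$. This yields $U_{A,B}-V_B^0\le kq-hq_0+o(h\omega)$. Since $q_0+\nu\ge q'$ by (A.5), (A.10) follows from (A.11).

*Step 4: $d=O(L)$.* Use Lemma A.4 with $\eta=1/L$. Then $\log|\mathcal F_{A,h}|\le\log h!+o(hL)$. By (A.6), for all $A$ and $F\in\mathcal F_{A,h}$,
$$U_{A,F}\le kq+a^{-1}\log h!+o(h\omega).\tag{A.12}$$

We next bound $V_{F,r}$ and $V'_E$ from below. If $\zeta$ is centered normal with variance at most one and $m\ge0$, then
$$\mathrm E\exp\{-b(m+\zeta)_+^2\}\le\exp\{-bm^2/(1+2b)\}.$$
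To see this, use $(m+\zeta)_+^2\ge2u(m+\zeta)-u^2$ with $u=m/(1+2b)$. Removing one direction from $V_F^0$ leaves a $\chi^2_{fd-1}$ variable independent of $w_{F,r}'\varepsilon$. Thus, by (A.5),
$$\log\mathrm E\exp(-bV_{F,r})\le-f(bq'+\ell)+1.$$

Let $e_i\le1/c$ be the eigenvalues of $\Omega_{EE}$, and let $m_i$ be the coordinates of $\beta_E^o$ in its eigenbasis. Put $p_i=e_i/(e_i+3\eta)$. Since $\Omega_{EE}^{-1}\preceq\Sigma_E$, we have $\sum_i(1-p_i)\le3\eta\sum_ie_i^{-1}\le3\eta|E|d$. As $\hat\beta^o_E\sim N(\beta^o_E,\Omega_{EE})$,
$$\begin{aligned}\log\mathrm E\exp(-bV'_E)&=-\frac12\sum_i\log(1+2bp_i)-\sum_i\frac{bm_i^2}{(e_i+3\eta)(1+2bp_i)}\\ &\le-|E|(bq'+\ell)+3b\eta(d+\nu)|E|.\end{aligned}$$
The last term is $O(|E|)$. Because $\binom sf\le s^f/f!$, union bounds give
$$\begin{aligned}V_{F,r}&\ge fq'+b^{-1}\log f!-o(f\omega),\\ V'_E&\ge|E|q'+b^{-1}\log|E|!-o(|E|\omega).\end{aligned}\tag{A.13}$$

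Insert (A.11)–(A.13) in (A.9), with $E=B\setminus F$. The resulting upper bound on $G(A,F)$ is $O(h\omega)$ in absolute value, and $G(A,\emptyset)=O(h\omega)$. The terms multiplied by $\eta$ are therefore $o(h\omega)$. Since $b\le a$,
$$G(A,B)\le kq-hq'+a^{-1}\log\binom hf+o(h\omega).$$
Finally, $a^{-1}\log\binom hf\le h\omega/L$. This proves (A.10). ∎

**Lemma A.5.** *Fix $\eta\in(0,1)$. Then $J\,\mathrm P(\chi_d^2\ge q-\eta\omega)\to\infty$. If $s\to\infty$ and $\nu=(1-\eta)\Delta$, then $s\,\mathrm P(\chi_d^2(\nu)\le q-\eta\omega/10)\to\infty$.*

*Proof.* Let $I(x)=\{x-d-d\log(x/d)\}/2$. By Stirling's formula, the $\chi_d^2$ density is at least a universal constant times $\sqrt d\,x^{-1}e^{-I(x)}$. By convexity, $I\le(1-\eta/2)L$ on $[q-\eta\omega,q-\eta\omega/2]$. Integrating over this interval and using $\omega\sqrt d\ge q/2$ proves the first claim.

For the second, let $\xi\sim N(t,I_d)$ with $\|t\|^2=\nu$. Consider the tilted law $N(ut,uI_d)$, $0<u\le1$. Under it, the log likelihood ratio against $N(t,I_d)$ has mean
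$$\mathcal K(u)=\{\nu(1-u)^2+d(u-1-\log u)\}/2$$
and variance $(1-u)^2(d/2+u\nu)\le2\mathcal K(u)$. Also, $\|\xi\|^2$ has mean $du+\nu u^2$ and variance at most $2d+4\nu=o(\omega^2)$.

At $u_0=1/(1+z)\ge1/2$, (2.2) and (2.3) give $\mathcal K(u_0)\le\ell$ and $du_0+\nu u_0^2\le q-\eta\Delta/4$. Take $u=u_0+\eta(1-u_0)/16$. By convexity, $\mathcal K(u)\le(1-\eta/16)\ell$. The mean of $\|\xi\|^2$ increases by at most $\eta(zd+\Delta)/16\le\eta\Delta/8$.

By Chebyshev's inequality, with tilted probability at least $1/2$, both $\|\xi\|^2\le q-\eta\omega/10$ and the likelihood ratio is at most $s^{1-\eta/32}$. The required probability is thus at least $s^{-1+\eta/32}/2$. ∎

**Proof of Theorem 3.3.** *The design.* Let $m=\lfloor s/2\rfloor$. Take mutually orthogonal $n\times d$ matrices $Z_0,\dots,Z_m$ with orthonormal columns. Let $Z_{m+1},\dots,Z_J$ be independent uniform orthonormal $d$-frames in their orthogonal complement, whose dimension is $n'\sim n$.

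Concentration on the sphere and $1/4$-nets of size $9^d$ show that, with probability tending to one,
$$\max_{i\ne j}\|Z_i'Z_j\|\le\varrho:=C\sqrt{(d+L)/n},\tag{A.14}$$
where $C$ is universal. By assumption, $d^*\varrho\sqrt{d+L}\to0$. Put $c'=c/(1-d^*\varrho)$, which tends to $c<1$, and
$$X_j=\sqrt{c'}Z_j+\sqrt{1-c'}Z_0.$$
On the event (A.14), $X$ satisfies $\mathrm{SE}(d^*,c)$.

*The prior.* Let $\nu=(1-\delta/2)\Delta$. Choose $S'$ uniformly among the subsets of $\{m+1,\dots,J\}$ of size $s-m$. For $j\in S'$, let $\sqrt{c'}\beta_j^o=t_j$ be independent and uniform on the sphere of radius $\sqrt\nu$. For the other $j>m$, set $\beta_j^o=t_j=0$. For $j\le m$, let
$$\sqrt{c'}\beta_j^o=t_0-m^{-1}\sum_{i\in S'}t_i,$$
where $t_0$ is fixed and $\|t_0\|=3\sqrt\nu$. Then $|S|=s$, and $\nu_*\ge(1-\delta)\Delta$ for large $J$.

Because $\sum_j\beta_j^o$ is fixed, $Z_0'y$ carries no information. The data reduce by sufficiency to
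$$Y=\sum_{j\in S'}Z_jt_j+\varepsilon_1\in\mathbb R^{n'},\qquad Y_0=m^{-1/2}\sum_{j\in S'}t_j+\varepsilon_0\in\mathbb R^d,$$
with independent standard normal errors.

*A posterior comparison.* Consider any estimate $\hat S'$ of size $s-m$. Let $i$ minimize $\|Z_j'Y\|$ over $j\in\hat S'$, and put $E=\hat S'\setminus\{i\}$. Given the data and the design, the posterior density of $(S'=E\cup\{j\},t_E)$ is a factor free of $j$ times the spherical average of $\exp(t'v_j)$, where
$$v_j=Z_j'\Big(Y-\sum_{l\in E}Z_lt_l\Big)+m^{-1/2}\Big(Y_0-m^{-1/2}\sum_{l\in E}t_l\Big).$$
This average increases with $\|v_j\|$. Let $\mathcal N$ count the $j>m$ outside $\hat S'$ with $\|v_j\|\ge\|v_i\|$. Comparing the posterior densities and integrating gives
$$\mathrm P(\hat S'=S',\ \mathcal N\ge N_0)\le1/N_0\quad\text{for every }N_0\ge1.\tag{A.15}$$
It remains to show that $\mathcal N\to\infty$ in probability when it is computed with $S'$ in place of $\hat S'$.

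*Counting competitors.* Take auxiliary independent variables $R_j>0$ with $R_j^2\sim\chi^2_{n'}$. The vectors $\zeta_j=R_jZ_j'\varepsilon_1/\|\varepsilon_1\|$, $j>m$, are independent $N(0,I_d)$, and are independent of the coefficients and of $\varepsilon_0$. Moreover,
$$\max_j\|Z_j'\varepsilon_1-\zeta_j\|=O_P\big(\sqrt{L(d+L)/n}\big)=o_P(1).$$
Put $\xi_j=t_j+\zeta_j$ and $v=t_i/m+\varepsilon_0/\sqrt m$. Since $s\varrho\sqrt\nu\to0$, we have $Z_j'Y=\xi_j+o_P(1)$ uniformly. Likewise, $v_j=\xi_j+v+o_P(1)$ uniformly over $j=i$ and $j\notin S'$.

These vectors have norms $O_P(\sqrt{d+L})=o_P(\omega)$. Also,
$$\max_j|\xi_j'v|=O_P\Big(\frac{\nu+\sqrt{\nu L}}m+\sqrt{\frac{(d+L)L}m}\Big)=o_P(\omega).$$
Consequently, uniformly over $j>m$ outside $S'$,
$$\|v_j\|^2-\|v_i\|^2=\|\zeta_j\|^2-\min_{l\in S'}\|\xi_l\|^2+o_P(\omega).$$
By Lemma A.5, the minimum is at most $q-\delta\omega/20$ with probability tending to one. By the same lemma, the number of such $j$ with $\|\zeta_j\|^2\ge q-\delta\omega/40$ tends to infinity in probability. Hence $\mathcal N\to\infty$.

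By (A.15), the Bayes probability of correct selection, averaged over the design, tends to zero. It therefore tends to zero along some sequence of designs satisfying (A.14). The minimax error is at least the Bayes error, which proves the theorem. ∎

**Proof of Theorem 3.4.** Put $i=k+h$. Apply (A.1), with $ix$ in place of $x$, to the two quadratic terms in (A.4). With probability at least $1-e^{-ix}$, we also have
$$-2v'\varepsilon\le2\|v\|\sqrt{2ix}\le\|v\|^2/2+4ix.$$
The total failure probability is at most $3\sum_{i\ge1}\binom Jie^{-ix}\le3(e^{\alpha/6}-1)\le\alpha$. Outside this event, for all $(A,B)\ne(\emptyset,\emptyset)$,
$$G(A,B)\le\sum_{j\in A}d_j-\sum_{j\in B}d_j+(k+h)\kappa-\|v\|^2/2.$$
The left side of (A.3) minus its right side is then at most $-3k\kappa+6h\kappa-\|v\|^2/2$. This is negative if $k>2h$. Otherwise $h\ge1$ and $|S\cup A|\le3s$, so $\|v\|^2\ge c\|\beta_B^o\|^2\ge h\nu_*>12h\kappa$. Thus (A.3) holds, and Lemma A.1 completes the proof. ∎
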